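# Second-Order Induction: Perfect Fit and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent predicts by averaging over similar cases, and selects the predictors that define similarity by their leave-one-out error plus a cost per predictor. Argenziano and Gilboa proved that, for binary data, it is NP-complete to decide whether this objective can meet a given target. We give a simpler proof, directly from satisfiability. It sets both the cost and the target to zero, and so needs no choice of constants and no error estimate. The same database proves NP-hardness in their continuous model, in which weights may be infinite. Membership in NP for that model, with general cost and target, is obtained as in their paper, by counting each operation on real numbers as one step.

Keywords: Empirical Similarity, Cross-Validation, NP-Completeness.

## 1 Introduction

Why is it hard to learn which past cases are similar to the present one? Argenziano and Gilboa (2018), henceforth AG, consider an agent who chooses a similarity function by testing how well it predicts each observation from the others. Their main complexity theorem states that, in a binary model, the decision version of this choice is NP-complete. A second theorem extends the result to a continuous model.

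Their proof encodes a covering problem. The need to fit the data pushes predictors into the similarity function, and a small cost per predictor keeps their number down. The two forces must be calibrated against each other, which requires a lower bound on the error of every imperfect fit. In the continuous model the bound has to be established again.

We observe that the leave-one-out criterion already contains both forces. A perfect fit needs enough predictors to separate cases with different outcomes. It also needs few enough predictors that no case is left alone. If the predictors are the literals of a Boolean formula, the first requirement can be made to say that every clause is satisfied, and the second that no literal is chosen together with its negation.

This gives a reduction with zero cost and zero target error, in which each direction takes a few lines. It proves AG's binary theorem in full (Theorem 1). Because it depends only on which similarities are positive, it also proves hardness in the continuous model, where AG allow infinite weights (Theorem 2). For general cost and target in that model, we verify a solution under AG's convention that operations on real numbers have unit cost. The only external result we use is the NP-completeness of satisfiability.

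The next subsection reviews earlier work. Sections 2 and 3 state the results for the two models, and Section 4 compares the proofs and discusses positive costs. All proofs are in the Appendix.

### 1.1 Related Literature

The models and the two decision problems are AG's. A later version of their paper appeared as Argenziano and Gilboa (2019), but our references are to the 2018 text. Their reduction from SET-COVER is the closest earlier argument, and we know of no simpler one in the literature. We borrow two of its devices: a covering constraint is expressed by two cases with different outcomes, and a case is duplicated so that it is never alone. AG also point out, in their Section 2.3, that adding a predictor can raise the leave-one-out error. Our contribution is to let this effect do the work of the cost.

Covering reductions are standard in variable selection. Davies and Russell (1994) reduce VERTEX-COVER to finding a smallest feature set consistent with a sample, and Aragones, Gilboa, Postlewaite, and Schmeidler (2005) prove hardness of selecting few regressors. Both problems restrict the number of variables chosen. Sharma (2026) proves, with no such restriction, that attaining zero validation error by tuning a Lasso penalty over a given positive interval is NP-complete. His estimator and construction differ from ours.

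The requirement that no row of a table be unique is known as 2-anonymity; see Meyerson and Williams (2004) for the complexity of optimal anonymization. Encoding a formula by one gadget per variable and one per clause is a classical technique, used for instance by Karp (1972).

## 2 A Binary Model

### 2.1 Case-Based Beliefs

A database is a list of cases $B=\{(x_i,y_i)\}_{i\le n}$, with predictor values $x_i\in\{0,1\}^m$ and outcomes $y_i\in\{0,1\}$. Fix a set of predictors $J\subseteq\{1,\dots,m\}$. Call two cases $i\ne k$ *companions* if $x_i^j=x_k^j$ for all $j\in J$. These are the pairs to which AG assign similarity 1; all other pairs have similarity 0.

The leave-one-out prediction $\bar y_i$ is the mean outcome of the companions of $i$. If there are none, $\bar y_i=1/2$.

### 2.2 Empirical Similarity

Given a cost $c\ge0$, let

$$MSE(J)=\frac1n\sum_{i\le n}(\bar y_i-y_i)^2,\qquad AMSE(J,c)=MSE(J)+c|J|.$$

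An empirical similarity is given by a minimizer of $AMSE$. We say that $J$ is a *perfect fit* if $MSE(J)=0$.

**Observation 1** *A set $J$ is a perfect fit if and only if every case has a companion and companions always have the same outcome.*

The following database is the building block of the proof.

**Example 1** Let $n=4$ and $m=2$.

| $i$ | $x_i^1$ | $x_i^2$ | $y_i$ |
|---|---|---|---|
| 1 | 0 | 0 | 0 |
| 2 | 1 | 0 | 0 |
| 3 | 0 | 1 | 0 |
| 4 | 1 | 1 | 0 |

Either predictor alone splits the cases into two pairs and is a perfect fit. The two together leave every case alone, and the $MSE$ is $1/4$. A perfect fit may thus use either predictor but not both, just as a truth assignment may make a literal or its negation true, but not both.

### 2.3 Complexity

**Problem 1** EMPIRICAL-SIMILARITY: The input is a binary database with $m,n\ge1$ and rationals $c,R\ge0$. Does some $J$ satisfy $AMSE(J,c)\le R$?

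**Theorem 1** *EMPIRICAL-SIMILARITY is NP-complete. It remains so when $c=R=0$.*

The first sentence is AG's Theorem 1. The second is what makes the proof short.

## 3 A Continuous Model

Now let $x_i\in\mathbb R^m$ and $y_i\in\mathbb R$. For weights $w\in[0,\infty]^m$, define

$$s^w(x,x')=\exp\Big(-\sum_{j\le m}w^j(x^j-x'^j)^2\Big),\qquad \bar y_i=\frac{\sum_{k\ne i}s^w(x_i,x_k)\,y_k}{\sum_{k\ne i}s^w(x_i,x_k)},$$

where $\infty\cdot0=0$ and $e^{-\infty}=0$. When the denominator vanishes, $\bar y_i$ is a fixed rational default $y_0$. Define $MSE(w)$ from these predictions as before, and let

$$AMSE(w,c)=MSE(w)+c\,|\{j: w^j>0\}|.$$

Whether the fit is perfect depends only on the set $J_\infty(w)=\{j:w^j=\infty\}$.

**Observation 2** *Define companions with respect to $J_\infty(w)$. Then $MSE(w)=0$ if and only if every case without a companion has outcome $y_0$ and companions always have the same outcome.*

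### 3.1 Complexity

**Problem 2** CONTINUOUS-EMPIRICAL-SIMILARITY: The input is a rational database with $m,n\ge1$ and rationals $c,R\ge0$. Does some $w\in(\mathbb Q_{\ge0}\cup\{\infty\})^m$ satisfy $AMSE(w,c)\le R$?

**Theorem 2** *(i) CONTINUOUS-EMPIRICAL-SIMILARITY is NP-hard. Its restriction to $c=R=0$ is NP-complete, even for binary data.*

*(ii) For arbitrary $c$ and $R$, a proposed $w$ can be checked in $O(n^2m)$ steps, if each arithmetic operation, comparison and exponential counts as one step.*

Hardness together with (ii) is what AG prove when they state, in their Theorem 2, that the problem is NP-complete. Part (i) holds in the ordinary Turing model. Membership in NP in that model for arbitrary $c$ and $R$ would require more, such as a bound on the length of $w$ and an exact method for comparing expressions in exponentials. AG's proof does not supply this, and we do not claim it.

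## 4 Discussion

### 4.1 Comparison of the Proofs

AG start from a cover of size $k$ and choose $c=1/(2mn^3)$ and $R=kc$. They show that every imperfect fit has $MSE\ge1/n^3$, deduce that a solution is a perfect fit and hence a cover, and then bound its size. In the continuous model they distinguish whether exactly $k$ weights are positive, and prove the error bound again for unequal similarities.

The proofs of Theorems 1 and 2 below have no size parameter, no calibrated constants and no error bound. Each direction of the reduction checks the two conditions of Observation 1, and nothing has to be estimated in passing to the continuous model. The price is four cases per Boolean variable, where AG use two additional cases in all.

### 4.2 Robustness of the Results

In their Section 4.1, AG attribute the hardness to the jump in the objective when a weight leaves zero, and leave open whether it survives without that jump. Our theorems show that both decision problems remain hard when $c=0$, so that there is no jump. In the continuous model this conclusion concerns exact fit and uses infinite weights. It says nothing about approximate fit with finite weights.

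Conversely, a zero cost is not essential to the construction.

**Proposition 1** *Both problems remain NP-hard when $c$ and $R$ are required to be positive.*

This fact also follows from AG's reduction, and our proof of it uses their error bound. It is not needed for either theorem.

## 5 Appendix A: Proofs

We use the following result (Cook, 1971; Karp, 1972). A *literal* is a Boolean variable $v$ or its negation $\neg v$, and a *clause* is a set of literals. Given a finite list $\varphi$ of clauses, it is NP-complete to decide whether some truth assignment *satisfies* $\varphi$, that is, makes at least one literal in each clause true.

**Proof of Observation 1:**

A case without companions is predicted to be $1/2$, which is not its outcome. Any other case is predicted by a mean of zeros and ones, and this mean equals $y_i\in\{0,1\}$ exactly when all its terms do. □

**Proof of Theorem 1:**

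The problem is in NP, with $J$ as the certificate. Each prediction is $1/2$ or a ratio of integers smaller than $n$, found by comparing rows. Hence $AMSE(J,c)$ can be computed exactly and compared with $R$ in polynomial time.

For hardness, let $\varphi$ be a list of clauses, and add one variable $t$ that appears in no clause. Take one predictor for each literal, including $t$ and $\neg t$. Write each $x_i$ as the set of literals on which it equals 1, so that two cases are companions exactly when they have the same intersection with $J$. The database consists of:

(a) for each variable $v$, including $t$, the four cases $\varnothing,\ \{v\},\ \{\neg v\},\ \{v,\neg v\}$, with outcome 0;

(b) for each clause $C$, two copies of the case $C\cup\{t\}$, with outcome 1.

It can be written down in polynomial time. Set $c=R=0$. We use Observation 1 to show that $\varphi$ is satisfiable if and only if a perfect fit exists.

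Suppose that an assignment satisfies $\varphi$. Make $t$ true, and let $J$ be the set of true literals. Every case has a companion: in (a), add or remove the false literal of $v$, and in (b), take the other copy. A case in (a) contains at most one true literal and a case in (b) at least two, so companions have the same outcome. Thus $J$ is a perfect fit.

Conversely, let $J$ be a perfect fit. For each $v$, the case $\{v,\neg v\}$ in (a) has a companion with outcome 0. No other case with outcome 0 contains both $v$ and $\neg v$, so $J$ does not contain both. Hence some assignment makes all the literals in $J$ true. For each clause $C$, the cases $C\cup\{t\}$ and $\{t\}$ have different outcomes, so they are not companions, and $J$ meets $C$. The assignment therefore satisfies $\varphi$. □

**Proof of Observation 2:**

Two cases have positive similarity exactly when they are companions. So a case without companions is predicted to be $y_0$, and any other case by an average of its companions' outcomes with strictly positive coefficients. This gives sufficiency, and the necessity of the first condition.

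For the second condition, take a class of two or more cases that agree on $J_\infty(w)$ and is maximal with this property. A member with the largest outcome is predicted correctly only if all outcomes in the class are equal. □

**Proof of Theorem 2:**

(i) Use the database from the proof of Theorem 1, with $c=R=0$. If $y_0=0$, interchange the outcomes 0 and 1, which does not affect the conditions of Observation 1. Now no case in (a) has outcome $y_0$, and every case in (b) has a companion. So the conditions of Observations 1 and 2 coincide: $MSE(w)=0$ exactly when $J_\infty(w)$ is a perfect fit in the binary model. Every set $J$ equals $J_\infty(w)$ for some $w\in\{0,\infty\}^m$. Hence the answer is yes exactly when $\varphi$ is satisfiable.

When $c=R=0$, the set $J_\infty(w)$ is a certificate for any rational database, because checking Observation 2 only requires testing rationals for equality.

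(ii) There are fewer than $n^2$ similarities, and each takes $O(m)$ steps. Computing the predictions and comparing $AMSE(w,c)$ with $R$ takes $O(n^2+m)$ further steps. □

**Proof of Proposition 1:**

We may assume that $\varphi$ has at least one variable. Add the clause $\{v,\neg v\}$ for each variable $v$ of $\varphi$, which does not affect satisfiability, and build the database (a)–(b). Let $k$ be the number of variables, including $t$, and set $R=1/n^3$ and $c=R/k$.

If $\varphi$ is satisfiable, the $k$ true literals form a perfect fit as before, and $AMSE=kc=R$. In the continuous model, give these literals weight $\infty$ and all others weight 0.

Conversely, suppose that $AMSE\le R$. Let $S$ be the set $J$ in the binary model, or $\{j:w^j>0\}$ in the continuous one. Then $|S|\le k$ and $MSE\le1/n^3$. If two cases with different outcomes agreed on $S$, their similarity would be 1, the largest possible value. Each would then have a prediction error of at least $1/(n-1)$, giving $MSE>1/n^3$. So no such pair exists.

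Comparing $C\cup\{t\}$ with $\{t\}$ shows that $S$ meets every clause, including the added ones. Comparing $\{v,\neg v,t\}$ with $\{v,\neg v\}$ shows that $t\in S$. Since $|S|\le k$, the set $S$ contains exactly one literal of each variable, and making these literals true satisfies $\varphi$. □
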